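\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\RI}{\mathrm{Reg}^*_{\mathrm{SDI}}(T)}
\newcommand{\RA}{\mathrm{Reg}^*_{\mathrm{SDA}}(T)}
\newcommand{\FI}{\texttt{Fill-SDI}}
\newcommand{\FA}{\texttt{Fill-SDA}}
\newcommand{\Seat}{\texttt{Seat}}

\title{Multi-Player Multi-Armed Bandits with Shareable Arms:\\ A Polynomial Regret Gap between Load \& One-Bit Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In multi-player bandits with shareable arms, a player sees its arm's reward together with either the number of players on that arm (sharing demand information, SDI) or one bit saying whether the arm is shared (sharing demand awareness, SDA). Wang, Xie and Lui proved logarithmic regret for both, and existing lower bounds do not tell the two apart. We show that they are polynomially far apart. Our lower bound holds instance by instance, even for players who know all means and capacities. Suppose that $M$ anonymous players should split about evenly between two arms with smooth reward noise. Over long horizons the optimal regret is $\tilde\Theta(\sqrt M)$ under SDI. Under SDA it is $\Theta(M^2)$ if there is no other arm, $\Theta(M^{3/2})$ with one sub-optimal arm of unit capacity, and $\Theta(M)$ with $\sqrt M$ or more such arms. More generally, for balanced instances we determine the optimal regret up to logarithmic factors for every horizon, number of arms and noise level. In the worst case over all instances with $K\le M$ arms, it is $\tilde\Theta(\sqrt{MK})$ under SDI and $\tilde\Theta(M^2/K)$ under SDA.
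\end{abstract}

\section{Introduction}

In a multi-armed bandit \cite{LR}, a player repeatedly pulls one of $K$ arms and is judged by its \emph{regret} against the best fixed choice. In multi-player multi-armed bandits (MMAB) \cite{LZ,AMTS}, $M$ players face the same arms and cannot talk to each other. They must both find the best assignment of players to arms and arrange themselves into it.

Wang, Xie and Lui \cite{WXL} introduced MMAB with \emph{shareable arms} (\texttt{MMAB-SA}) to model base stations and edge servers. An arm with capacity $m_k$ and load $a_k$ pays $\min\{a_k,m_k\}X_k$. Its players also see either $a_k$ (SDI) or the bit $\mathbf 1\{a_k>1\}$ (SDA). For both types of feedback, \cite{WXL} proves an $O(\log T)$ regret bound, with terms in $m_k^2$ that pay for learning the capacities. That paper assumes $M<K$ and lifts the assumption for SDI only. Its simulations favor SDI, but the lower bound it invokes is the same for both.

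This leaves a question: \emph{can the SDA guarantees be improved to match whatever is possible under SDI?} Centralized lower bounds cannot answer it, because a central learner knows every load. We therefore give the players the whole instance and measure the regret that remains.

Consider two arms that should each get $M/2$ players. Independent coin flips miss this split by about $\sqrt M$. Under SDI the players read off the error at once. Under SDA the bit of a crowded arm is stuck at one, and two slower methods are left. The players can average the noisy rewards, or they can go one at a time to an empty arm and be counted. We prove that no algorithm beats the best combination of these methods by more than logarithmic factors. Table~\ref{tab} shows the resulting rates.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Feedback & Number $s$ of sub-optimal arms & Optimal regret\\
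\midrule
SDI & any & $L\sqrt m$\\
SDA & $s\ge L\sqrt m$, or $M<K$ & $Lm$\\
SDA & $L\le s\le L\sqrt m$ & $Lm^{3/2}\,(L/s)$\\
SDA & $L/m\le s\le L$ & $Lm^{3/2}\sqrt{L/s}$\\
SDA & $s\le L/m$ & $Lm^2$\\
\bottomrule
\end{tabular}
\caption{Rates up to powers of $\log M$ on balanced instances with $L$ optimal arms of load about $m$, constant noise level and gaps, and $T\ge M^2$.}\label{tab}
\end{table}

This paper makes three contributions.
\begin{itemize}
\item We prove a regret lower bound for SDA at every horizon and noise level (Theorem~\ref{thm:lower}). It loses no logarithmic factor and applies to every learning algorithm. When sub-optimal arms are scarce, a regret of order $\sum_k m_k^2$ cannot be avoided \emph{even if nothing has to be learned}.
\item We give algorithms that match this bound up to logarithmic factors (Theorem~\ref{thm:sda}). For two optimal arms, constant noise and long horizons, they match it up to constants.
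\item We show that $\tilde O(\sum_k\sqrt{m_k})$ suffices under SDI (Theorem~\ref{thm:sdi}). The gap is polynomial already for $M<K$. It also survives when the means are unknown (Corollary~\ref{cor:learn}).
\end{itemize}

\section{Related Work}

The closest work is \cite{WXL}, whose initialization phases have regret bounds $O(M^4)$ under SDI and $O(K^2M^2/(K-M))$ under SDA. For the centralized model, Wang \emph{et al.} \cite{WXL2} proved a lower bound with terms of order $m_k^2\log T$ for Gaussian rewards, and Li \emph{et al.} \cite{LXL} treated scarce capacities. These bounds come from unknown parameters and do not distinguish SDI from SDA. Hu and Pacchiano \cite{HP} remove sharing feedback, in a model where overloaded arms pay nothing and players already have indices. Xie \emph{et al.} \cite{XMLWC} study how to commit to a known profile when all loads are published. See \cite{BP2} for a survey of MMAB.

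Outside bandits, Dhar \emph{et al.} \cite{DSC} balance two resources quickly using exact counts, and Dornhaus \emph{et al.} \cite{DLMPR} study task allocation by small-memory agents with noisy binary feedback. We know of no earlier lower bound that handles a sharing bit and a load-dependent reward together.

Our algorithms use known components. The rule of committing to an arm that is not overloaded comes from musical chairs \cite{RSS} and \cite{XMLWC}. Sending bits by collisions is from \cite{BP}, and shrinking name spaces are from loose renaming \cite{AAGW}. Prefix sums on a tree and the median of means are standard. The lower bound uses the rectangle property of protocols \cite{KN} and the Donsker--Varadhan inequality. Its new ingredient is an audit construction that lets these two tools work together.

\section{Model Formulation}

\subsection{The Decision Model}

There are $K\ge2$ arms and $M\ge 2$ players. Arm $k$ has an integer capacity $m_k\le M$, and $M\le\sum_km_k$. Its per-load rewards $X_{k,t}\in[0,1]$ are copies of $X_k$, independent over arms and slots, with means $\mu_1>\dots>\mu_K>0$. If $a_{k,t}$ players pull arm $k$ in slot $t$, each of them observes the arm's reward $\min\{a_{k,t},m_k\}X_{k,t}$ and the SDI or SDA feedback.

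A profile $\bm a$ has value $f(\bm a)=\sum_k\min\{a_k,m_k\}\mu_k$. The optimal profile $\bm b$ fills arms $1,2,\dots$ in order and uses $L$ \emph{optimal arms}. We assume $L\ge2$, since otherwise no coordination is needed. The other $s=K-L$ arms are \emph{spare}. The regret is $\E\sum_{t\le T}(f(\bm b)-f(\bm a_t))$.

Let $V_t=\sum_k(b_k-a_{k,t})^+=\frac12\sum_k|b_k-a_{k,t}|$ count the \emph{vacancies}. Put $\Delta=\min\{\mu_{L-1}-\mu_L,\ \mu_L-\mu_{L+1}\}$, with $\mu_{K+1}=0$. Then
\begin{equation}\label{eq:vac}
\Delta V_t\le f(\bm b)-f(\bm a_t)\le V_t .
\end{equation}
Indeed, there are $V_t$ vacancies and $V_t$ surplus players. If $a_{L,t}>b_L$, each vacancy loses at least $\mu_{L-1}$ and each surplus player recovers at most $\mu_L$. Otherwise these amounts are $\mu_L$ and $\mu_{L+1}$.

\subsection{Online Coordination Problem}

As in \cite{WXL}, the players start without ranks. They run the same algorithm with i.i.d.\ private \emph{seeds}. Let $\RI$ and $\RA$ be the smallest regrets of algorithms that know $M$, $T$ and the whole instance. A lower bound on these quantities holds for every learning algorithm on that instance.

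Fix a constant $\kappa\ge 6$. An instance is \emph{balanced}, with load $m\in\mathbb N_+$ and noise level $\sigma\in(0,1]$, if:
\begin{itemize}
\item[(B1)] $m\le b_k\le2m$ for all $k\le L$;
\item[(B2)] either $M<K$, or every spare arm has capacity one;
\item[(B3)] for $k\le L$, the standard deviation of $X_k$ is at most $\sigma\mu_k$, and the densities $p_{k,r}$ of $rX_k$ satisfy
\[
\bigl\|p_{k,r}^{1/3}-p_{k,r'}^{1/3}\bigr\|_{L^3}\le(\kappa/\sigma)\,|\log(r/r')|\qquad\text{for all }r,r'>0 .
\]
\end{itemize}
Condition (B3) says that one reward reveals the load to relative precision about $\sigma$. For example, let $\mu_k\le1/2$ and $X_k=\mu_k(1+\sigma\xi)$, where $\xi$ has density $\frac{35}{32}(1-x^2)^3$ on $[-1,1]$. The derivative of $p_{k,r}^{1/3}$ in $\log r$ has $L^3$ norm at most $(35/16)^{1/3}(1/3+4/\sigma)\le6/\sigma$, so (B3) holds.

The rate that we establish for SDA is
\begin{equation}\label{eq:psi}
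\Psi=L\Bigl(\sqrt m+\min\bigl\{w(T),\ \sigma^2m^2,\ m+w(M/s)\bigr\}\Bigr),
\qquad w(t)=\min\{t\sqrt m,\ \sigma m\sqrt t\},
\end{equation}
where the third entry is infinite if $s=0$. Here $w(t)$ is the cost per arm of steering the loads by rewards for $t$ slots. The three entries correspond to steering until the horizon, steering until the loads are exact, and steering until the spare arms have counted everybody. The notation $\tilde O$ hides powers of $\log(MT)$.

\section{Progressive Filling for the SDI Feedback}

\subsection{Overview of the Design}

Each player is \emph{free} or \emph{committed}. A committed player pulls its arm forever. In a \emph{trial} with probabilities $p_k$ and thresholds $\theta_k$, each free player becomes a candidate for arm $k\le L$ with probability $p_k$, and for no arm otherwise. The trial has two halves.
\begin{enumerate}
\item The candidates for arms $2,\dots,L$ pull these arms. All other free players pull arm $1$.
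\item The candidates for arm $1$ pull it. All other free players pull arm $2$.
\end{enumerate}
At the end of its own half, a candidate for arm $k$ commits if the measured load is at most $\theta_k$. Candidates for the same arm see the same data, so they commit together. Under SDI each half is one slot and the measurement is exact.

Let $D_k=A\sqrt{b_k\log M}$ and $\mathcal D=\sum_{k\le L}D_k$. Throughout, $A$ is a large absolute constant. \FI{} always uses $\theta_k=b_k$. Its first trial has $p_k=(b_k-D_k/2)^+/M$ and nearly fills every arm. All later trials have $p_k=D_k/(2\mathcal D)$.

\subsection{Regret Bound of \FI}

The following theorem is proved in Appendix~\ref{app:sdi}.

\begin{theorem}\label{thm:sdi}
On every instance and for every $T$, the regret of \emph{\FI} is $O(\log^{3/2}M\sum_{k\le L}\sqrt{b_k})$. Under \emph{(B1)}, every algorithm has regret $\Omega(\Delta L\sqrt m)$, whatever its feedback.
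\end{theorem}

\section{Filling and Seating for the SDA Feedback}

\subsection{Seating Procedure}

The procedure \Seat{} uses only the sharing bits of $j$ designated arms, called \emph{channels}. A \emph{visit} is one pull of a channel by one player. Players who are not visiting are \emph{idle} and may pull any arm that is not a channel. Appendix~\ref{app:seat} gives the details.

\begin{lemma}\label{lem:seat}
\emph{\Seat} consists of independent attempts, each of fixed length $O(M\log L/j+\log^2M)$ and with $O(M\log L)$ expected visits. An attempt succeeds with probability at least $1/2$, and all players learn whether it did. On success, each player learns an arm, and exactly $b_k$ players get arm $k$.
\end{lemma}

\subsection{Filling Phases}

\FA{} measures loads through rewards. Let $\lambda=\lceil\log_2(2MT)\rceil$ and suppose $m\ge A^2\lambda$. A \emph{measurement with precision $\delta$} holds the profile fixed for $A\lambda$ blocks of $\lceil16\sigma^2m^2/\delta^2\rceil$ slots. It returns the median of the block averages of the rewards, divided by $\mu_k$ and capped at $b_k$. Each half of a trial is now one measurement.

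\medskip\noindent\textbf{Initialization phase.} Set $D=A\sqrt{m\lambda}$. Each player commits to arm $k\le L$ with probability $(b_k-3D/4)/M$. This takes no slot.

\medskip\noindent\textbf{Halving phases.} While $D\ge A\lambda$, run $100$ trials with $p_k=1/(40L)$, $\theta_k=b_k-0.3D$ and $\delta=D/20$, and then halve $D$.

\medskip\noindent\textbf{Leveling phase.} Run $\lceil 4D^2\rceil$ trials with $p_k=1/(2LD)$, $\theta_k=b_k-3/2$ and $\delta=1/3$. With high probability, this leaves exactly two open seats on each optimal arm.

\medskip\noindent\textbf{Seating phase.} The $2L$ free players run \Seat{} for these seats, with channels $2,\dots,L$, and idle on arm $1$. Each slot of \Seat{} becomes a measurement with $\delta=1/3$. A visitor of arm $k$ regards itself as alone if the result is below $b_k-1/2$.

\subsection{Regret Bounds}

The following theorem is proved in Appendix~\ref{app:sda}. Parts (a) and (b) use \Seat{} alone.

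\begin{theorem}\label{thm:sda}
For every $T$:
\begin{itemize}
\item[(a)] on every instance, $\RA=O(M^2\log L/K+M\log^2M)$;
\item[(b)] if $s\ge1$, then $\RA=O\bigl((M\log L/s+\log^2M)\sum_{k\le L}\sqrt{b_k}+M\log L\bigr)$;
\item[(c)] on balanced instances, $\RA=\tilde O(\Psi)$. For $\sigma=1$ the hidden factor does not depend on $T$.
\end{itemize}
\end{theorem}

\section{Regret Lower Bound for the SDA Feedback}

To bound arbitrary algorithms, we mark a random fraction of the players as \emph{hidden}. We compare the real run with a reference run in which most rewards are computed from the other players alone. Occasionally an arm is \emph{audited}: it uses its true load, and the hidden players on it become \emph{exposed}. Lightly loaded arms are always audited, so the sharing bits are always correct.

In the reference run the unexposed hidden players remain i.i.d., so the loads must fluctuate. We choose the audit probability so that a small regret implies both few exposures and a small divergence between the two runs. The loads must then fluctuate in the real run too. Appendix~\ref{app:lower} turns this into our main result.

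\begin{theorem}\label{thm:lower}
There is $c_\kappa>0$ such that on every balanced instance and for every $T$,
\[
\RA\ge c_\kappa\,\Delta\,\Psi .
\]
This holds even if the players have shared randomness and see the rewards and sharing bits of all arms.
\end{theorem}

\section{Examples \& Applications}

We now treat $\Delta$ and $\kappa$ as constants and take $T\ge M^2$, so that $w(T)\ge\sigma^2m^2$. Setting $\sigma=1$ in \eqref{eq:psi} gives Table~\ref{tab}.

\medskip\noindent\textbf{Two large stations.} The network example of \cite{WXL} has two large stations and many of unit capacity. When the two large ones are the optimal arms, Theorems~\ref{thm:sda}(a,b) and~\ref{thm:lower} agree up to constants.

\begin{corollary}
On balanced instances with $L=2$ and $\sigma=1$, we have $\RI=\tilde\Theta(\sqrt M)$ and
\[
\RA=\begin{cases}\Theta(M^2),&K=2,\\ \Theta(M+M^{3/2}/K),&K\ge3.\end{cases}
\]
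\end{corollary}

Thus a single arm that the optimal profile never uses lowers the regret by a factor of order $\sqrt M$.

\medskip\noindent\textbf{More players than arms.} Dropping the condition $M<K$ is much more expensive under SDA.

\begin{corollary}
For $2\le K\le M$, the supremum over all instances is $\tilde\Theta(\sqrt{MK})$ for $\RI$ and $\tilde\Theta(M^2/K)$ for $\RA$. The hidden factors are powers of $\log M$.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorem~\ref{thm:sdi} with Cauchy--Schwarz and from Theorem~\ref{thm:sda}(a). For the lower bounds take $L=K$, $m=\lfloor M/K\rfloor$ and $b_k\in\{m,m+1\}$, with $m_K=M$. Use the example noise with $\sigma=1$, $\mu_K=0.2$ and the other means in $(0.4,0.5)$.
\end{proof}

\noindent\textbf{Precise rewards.} By \eqref{eq:psi}, $\Psi=O(L\sqrt m)$ exactly when $\sigma=O(m^{-3/4})$. Up to logarithmic factors, this is the noise level below which rewards can replace the SDI feedback.

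\medskip\noindent\textbf{Unknown means.} The separation does not require known means.

\begin{corollary}\label{cor:learn}
Suppose the capacities and $\Delta$ are known but the means are not. On balanced instances with $K=2$, $\sigma=1$ and $T=M^2$, one SDI algorithm has regret $O(M\log M)$, while every SDA algorithm has regret $\Omega(M^2)$.
\end{corollary}
\begin{proof}
All players pull each arm together $\lceil5\Delta^{-2}\log(4T)\rceil$ times and so obtain the same estimates. By Hoeffding's inequality, both estimates are within $\Delta/3$ with probability at least $1-1/T$, and they then determine $\bm b$. The players next run \FI. The lower bound is Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}

One bit of sharing feedback is polynomially weaker than the exact load, and \eqref{eq:psi} gives the loss on balanced instances. The lower bound needs smooth noise. It does not cover Bernoulli rewards, where a nonzero reward reveals $\min\{a_k,m_k\}$. Our separation concerns the dependence on the loads, not the coefficient of $\log T$, and we claim none for unknown capacities. The exact rate remains open for very unequal loads, and for large spare arms when $M\ge K$.

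\appendix

\section{Algorithmic Detail of \Seat{} (Lemma~\ref{lem:seat})}\label{app:seat}

A \emph{cell} is a pair of a slot and a channel, so a \emph{round} with $N$ cells takes $\lceil N/j\rceil$ slots. In each round a player visits at most one cell and learns whether it was alone there. Two players with a cell reserved for them can pass a bit: the receiver visits, and the sender visits if the bit is one.

\medskip\noindent\textbf{Naming.} There are $S=\lceil2\log_2M\rceil$ rounds. Round $i$ has $N_i=\max\{\lceil16M/2^i\rceil,\lceil A\log M\rceil\}$ cells, so $\sum_iN_i=O(M)$. Each unnamed player visits a uniformly random cell and, if alone, takes that cell as its name.

Call round $i$ \emph{sparse} if at most $N_i/8$ unnamed players enter it. Round $1$ is sparse. In a sparse round, place the players one by one. Each lands on an occupied cell with conditional probability at most $1/8$. By Chernoff's bound, at most $N_i/32$ do so, except with probability $e^{-N_i/192}$. In that case at most $N_i/16\le N_{i+1}/8$ players stay unnamed. For large $A$, all rounds are therefore sparse with probability at least $1-1/(4S)$.

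A player stays unnamed in a sparse round with probability at most $1/8$. So everybody is named with probability at least $1-1/(4S)-M8^{-S}\ge1/2$. The expected number of visits is at most $\sum_iN_i/8+M/4=O(M)$.

\medskip\noindent\textbf{Counting.} Make the possible names the leaves of a complete binary tree with $O(M)$ leaves. The \emph{delegate} of a nonempty node is its leftmost named player. For heights $i=1,2,\dots$ in turn, run $i+1$ rounds with one cell per node of height $i$. In the first of these, the delegates of the node's children visit and learn whether both children are nonempty. If so, the right delegate uses the other $i$ rounds to send its count to the left one. The root's delegate declares success if its count is $M$.

\medskip\noindent\textbf{Assigning.} On success, the players take the seats of arms $1,\dots,L$ in the order of their names. The arms of the players under a node of height $i$ are determined by two numbers: the first arm they use, and how many of them use it. Together with the success flag, this takes $O(i+\log L)$ bits. Going down the tree, each delegate computes the messages of its node's children and, if both are nonempty, sends the right one. Unnamed players already know that the attempt has failed.

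The last two steps use $\sum_iO(M2^{-i}(i+\log L))=O(M\log L)$ cells, with at most two visits each. The attempt has $O(\log^2M)$ rounds in total, which gives the stated length. \qed

\section{Regret Analysis of \FI{} (Theorem~\ref{thm:sdi})}\label{app:sdi}

Let the \emph{deficit} $r_k$ be $b_k$ minus the number of players committed to arm $k$. The commit rule keeps $r_k\ge0$. There are $u=\sum_kr_k$ free players, and $V_t\le u$.

\medskip\noindent\textbf{Upper bound.} By Chernoff's bound, with probability at least $1-1/M$ every arm with $b_k>D_k$ gets between $b_k-D_k$ and $b_k$ candidates in the first trial. Both slots of that trial then have at most $\mathcal D$ vacancies, and afterwards $r_k\le D_k$ for all $k$. Put $\rho=1$ on this event and $\rho=M$ otherwise. Then $r_k\le\rho D_k$ from now on, and $\E\rho\le2$.

In a later trial, a candidate for an arm with $r_k\ge1$ is rejected only if that arm has at least $r_k$ other candidates. By Markov's inequality, a given free player commits with probability at least
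\[
\sum_{k:\,r_k\ge1}p_k\Bigl(1-\frac{up_k}{r_k}\Bigr)^+\ \ge\ \sum_{k\le L}\frac{p_k}{\rho D_k}(r_k-up_k)=\frac{u}{4\rho\mathcal D}.
\]
Each commitment lowers the harmonic number $H_u$ by at least $1/u$. So $H_u$ falls by at least $u/(4\rho\mathcal D)$ in expectation, while the trial has at most $2u$ vacancies. Summing over trials, all later trials have at most $16\mathcal DH_M$ expected vacancies. Now use \eqref{eq:vac}.

\medskip\noindent\textbf{Lower bound.} Maximizing over $p$ and applying Stirling's formula gives, for $0<x<N$,
\begin{equation}\label{eq:bin}
\Pr\bigl(\Bin(N,p)=x\bigr)\le\sqrt{\frac{N}{2\pi x(N-x)}}\le\frac1{\sqrt{\pi\min\{x,N-x\}}}.
\end{equation}
Group the optimal arms into $\ell=\lfloor L/2\rfloor\ge L/3$ disjoint pairs. In slot $1$ the players choose i.i.d., given any shared randomness. So the load of one arm of a pair is binomial given the pair's total. By \eqref{eq:bin}, both loads are within $\sqrt m/100$ of their targets with probability at most $(\sqrt m/50+1)/\sqrt{0.99\pi m}<0.6$. Hence $2\E V_1\ge0.4\,\ell\sqrt m/100$. \qed

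\section{Regret Analysis under SDA (Theorem~\ref{thm:sda})}\label{app:sda}

\subsection{Seating Procedure}

For (a), run \Seat{} with channels $2,\dots,K$ and idle players on arm $1$. Each slot costs at most $M$, and the expected number of attempts is at most two.

For (b), use the spare arms as channels. Each player draws a home, equal to $k$ with probability $b_k/M$, and idles there. The homes leave at most $\sum_k\sqrt{b_k}$ expected vacancies per slot and are independent of the duration of \Seat. Each visit adds at most one vacancy. Lemma~\ref{lem:seat} gives the bound.

\subsection{Filling Phases}

\begin{lemma}\label{lem:fill}
On a balanced instance with $m\ge A^2\lambda$, for every $t\le T$, the first $t$ slots of \emph{\FA} have $\tilde O\bigl(L\sqrt m+L\min\{w(t),\sigma^2m^2\}\bigr)$ expected vacancies.
\end{lemma}
\begin{proof}
Below, ``w.h.p.'' means with probability at least $1-(2MT)^{-10}$, which a large $A$ ensures. We use $O(L\lambda^3)$ such events, so their failures contribute $O(1)$.

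\emph{Measurements.} Let $x=\min\{a_k,m_k\}$. By Chebyshev's inequality, a block average divided by $\mu_k$ is within $\delta x/(2m)$ of $x$ with probability at least $3/4$. So the median is this close w.h.p. Since $b_k\le\min\{m_k,2m\}$, the capped result is within $\delta$ of $\min\{a_k,b_k\}$.

\emph{Halving.} After initialization, all deficits lie in $[D/2,D]$ w.h.p. Suppose this holds at the start of a halving phase. An accepted load is at most $b_k-D/4$, so the deficits stay in $[D/4,D]$ during the phase. The number of candidates for an arm thus has mean in $[D/160,D/40]$ and lies in $[D/200,D/20]$ w.h.p. If $r_k>D/2$, the measured load is at most $b_k-0.4D$ and the candidates commit. After $100$ trials all deficits lie in $[D/4,D/2]$, as the next phase requires.

\emph{Leveling.} Now $A\lambda/2\le D<A\lambda$. Candidates commit exactly when the load is at most $b_k-2$, so the number $u$ of free players stays in $[2L,LD]$. In each trial, an arm has exactly one candidate with probability $up_k(1-p_k)^{u-1}\ge1/(2D)$. This happens at least $D$ times w.h.p., and each time the deficit falls unless it already equals two.

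\emph{Seating.} The load of a channel is now $b_k-1$ for one visitor and at least $b_k$ for several. So the bits are simulated correctly, and \Seat{} succeeds within $O(\lambda)$ attempts w.h.p. There are no vacancies afterwards.

\emph{Cost.} There are $O(\lambda)$ phases. Each has at most $LD$ free players and lasts $\tilde O(1+\sigma^2m^2/D^2)$ slots, where $1\le D\le A\sqrt{m\lambda}$. Within the first $t$ slots it therefore causes $L\cdot\tilde O(D+\min\{tD,\sigma^2m^2/D\})$ vacancies. The minimum is at most each of $tA\sqrt{m\lambda}$, $\sigma m\sqrt t$ and $\sigma^2m^2$.
\end{proof}

\subsection{Combining the Two}

We now prove (c). Whenever $m<A^2\lambda$, part (a) gives $\tilde O(L)$, so we may assume that Lemma~\ref{lem:fill} applies. If the minimum in \eqref{eq:psi} is $w(T)$ or $\sigma^2m^2$, that lemma with $t=T$ is the claim.

Otherwise $s\ge1$. Run \FA{} in the odd slots, and run \Seat{} for all $M$ players on the spare arms in the even slots. An idle player repeats its previous arm. \FA{} uses only optimal arms, so the two do not interfere. (A player who sees inconsistent data in \FA, or outlives its horizon, pulls arm $1$ in odd slots.) When \Seat{} succeeds, everybody moves to its seat for good.

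Let $T_0$ be the length of one attempt, and tune \FA{} to the horizon $T'=T_0\lceil2\log_2M\rceil$. An even slot has at most as many vacancies as the previous slot plus its visits. By Lemmas~\ref{lem:seat} and~\ref{lem:fill} and the concavity of $w$, the first $2T'$ slots cost $\tilde O(L\sqrt m+Lw(M/s)+M)$. The expected number of later attempts is at most $2M^{-2}$, and each costs at most $2MT_0$. They add $O(\log^2M)$.

The logarithms in this last case do not involve $T$. If the minimum is $w(T)$, then $T\le m^2$. If it is $\sigma^2m^2$ and $\sigma=1$, we use (a) instead. This proves the second sentence of (c). \qed

\section{Proof of the Regret Lower Bound (Theorem~\ref{thm:lower})}\label{app:lower}

Fix an algorithm and an integer $1\le\tau\le T$, and let $W=\E\sum_{t\le\tau}V_t$. Constants $C$ and $c$ depend only on $\kappa$. The theorem will follow from one inequality.

\begin{lemma}\label{lem:master}
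There is $c\in(0,1]$ such that for every real $n$ with $10^4\le n\le m/2$,
\begin{equation}\label{eq:master}
cL\le\frac{W}{\tau\sqrt n}+\Gamma,\qquad\text{where}\quad
\Gamma=\frac{L\tau n}{\sigma^2m^2}+\frac{W\sqrt n}{\sigma m^2}+\frac{\min\{W,s\tau\}}{m}.
\end{equation}
\end{lemma}

\subsection{Hidden Players and Audits}

Put $\epsilon=n/m\le1/2$ and $\vartheta=\sqrt n/\sigma$. Independently mark each player \emph{hidden} with probability $\epsilon$, and \emph{visible} otherwise. For a given arm and slot, write $a=v+h$ for the total, visible and hidden loads. The \emph{output} of the arm is its reward and its sharing bit.

We define two laws $P$ and $Q$ on the seeds, shared randomness, marks, outputs and audit flags of $\tau$ slots. Players never see marks or flags. All sharing bits, and the rewards of spare arms, follow the true model under both laws.

\medskip\noindent\textbf{Optimal arms.} Let $\beta=\min\{1,\vartheta^2/v^2\}$, with $\beta=1$ if $v=0$. If $\beta=1$, the arm is audited and pays its true reward under both laws. Otherwise let $\hat a=v/(1-\epsilon)$, let $p$ and $q$ be the densities of $\min\{a,m_k\}X_k$ and $\min\{\hat a,m_k\}X_k$, and put
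\[
\bar q=\beta p+(1-\beta)q .
\]
The reward $y$ has density $p$ under $P$ and $\bar q$ under $Q$. Under both, the arm is then audited with probability $\beta p(y)/\bar q(y)$. Equivalently, $Q$ first audits with probability $\beta$, and then draws the reward from $p$ if it audited and from $q$ if not.

\medskip\noindent\textbf{Spare arms.} If $M<K$, they are always audited. Otherwise they have capacity one and are audited exactly when $v\le1$.

\medskip
A hidden player is \emph{exposed} once it has pulled an audited arm. The construction has two properties.
\begin{itemize}
\item[(P)] Under $P$, the loads and outputs form a true run of the algorithm, independent of the marks. In particular, $h\sim\Bin(a,\epsilon)$ given $a$.
\item[(Q)] Under $Q$, the flags and the outputs of unaudited arms are generated from the visible loads alone. For the sharing bit this holds because an unaudited arm has $v\ge2$.
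\end{itemize}

\subsection{The Cost of Information}

\begin{lemma}\label{lem:cost}
Let $N_{\rm ex}$ be the number of players exposed in $\tau$ slots. Then $\KL(P\|Q)+\E_PN_{\rm ex}/n\le C\Gamma$.
\end{lemma}
\begin{proof}
By the chain rule, $\KL(P\|Q)$ is the sum of $\E_P\KL(p\|\bar q)$ over optimal arms and slots, with a zero term when $\beta=1$. Also, $N_{\rm ex}$ is at most the sum of $h\mathbf 1\{\text{audited}\}$ over all arms and slots. We bound the contribution of one arm and slot given its load $a\ge1$.

\emph{Step 1: fixed marks.} Consider an optimal arm with $v>\vartheta$. Since $|\hat a-a|\le2|h-\epsilon a|$ and $\min\{a,\hat a\}\ge v$, we have $|\log(\hat a/a)|\le2|h-\epsilon a|/v$. Capping at $m_k$ only reduces this ratio. So (B3) gives
\[
\|p^{1/3}-q^{1/3}\|_{L^3}\le z:=\frac{2\kappa\,|h-\epsilon a|}{\sigma\,(v\vee1)} .
\]
Write $\KL(p\|\bar q)=\int\phi(p,\bar q)$ with $\phi(p,q)=p\log(p/q)-p+q$. Where $p\le8q$, convexity and $\log x\le x-1$ give
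\[
\phi(p,\bar q)\le\phi(p,q)\le(p-q)^2/q\le49\,(p^{1/3}-q^{1/3})^2q^{1/3}.
\]
By H\"older's inequality this integrates to at most $49z^2$. Where $p>8q$, we have $\phi(p,\bar q)\le p\log(1/\beta)$ and $p\le8(p^{1/3}-q^{1/3})^3$. Thus $\int_{p>8q}p\le\min\{1,8z^3\}\le4z^2$. Finally, $\bar q\ge p/8$ where $p\le8q$. It follows that
\begin{equation}\label{eq:one}
\KL(p\|\bar q)\le49z^2+8z^3\log(1/\beta),\qquad P(\text{audited}\mid v,h)\le8\beta+4z^2 .
\end{equation}
Both bounds are trivial when $v\le\vartheta$.

\emph{Step 2: random marks.} For $j\in\{2,3\}$ let $h'\sim\Bin(a+j,\epsilon)$. Comparing the two binomial mass functions shows that, for every function $g\ge0$,
\[
\E\frac{g(h)}{(v\vee1)^j}\le24\,\E\frac{g(h)}{(v+1)\cdots(v+j)}\le\frac{24\,\E g(h')}{(1-\epsilon)^j(a+1)\cdots(a+j)}\le\frac{192\,\E g(h')}{a^j}.
\]
The variable $Y=h'-\epsilon a$ satisfies $\E Y^2\le C\epsilon a$ and $\E Y^4\le C\epsilon a(1+\epsilon a)$. Hence $\E|Y|^3\le C\epsilon a\sqrt{1+\epsilon a}$ and $\E[h'Y^2]\le C\epsilon a(1+\epsilon a)$. Therefore
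\begin{equation}\label{eq:mom}
\E z^2\le\frac{C\epsilon}{\sigma^2a},\quad
\E z^3\le\frac{C\epsilon\sqrt{1+\epsilon a}}{\sigma^3a^2},\quad
\E[hz^2]\le\frac{C\epsilon(1+\epsilon a)}{\sigma^2a},\quad
\E\frac{h}{(v\vee1)^2}\le\frac{C\epsilon}{a}.
\end{equation}

Suppose $a>\vartheta$. Then $\log(1/\beta)\le2a/\vartheta$, $\beta\le\vartheta^2/(v\vee1)^2$ and $1+\epsilon a\le n(1+a/m)$. Substituting \eqref{eq:mom} into \eqref{eq:one} gives
\begin{equation}\label{eq:charge}
\E\,\KL(p\|\bar q)+\frac{\E[h\mathbf 1\{\text{audited}\}]}{n}\le\frac{C\epsilon}{\sigma^2}\Bigl(\frac1{\max\{a,\vartheta\}}+\frac1m\Bigr).
\end{equation}
If $a\le\vartheta$, the left side equals $\epsilon a/n\le\epsilon/(\sigma^2\vartheta)$, so \eqref{eq:charge} holds as well.

\emph{Step 3: summation.} An optimal arm with $a<m/2$ has at least $m/2$ vacancies. The expected number of such arm-slot pairs is thus at most $2W/m$. Summing \eqref{eq:charge} over all $L\tau$ pairs gives at most
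\[
\frac{C\epsilon}{\sigma^2}\Bigl(\frac{3L\tau}{m}+\frac{2W}{m\vartheta}\Bigr)
=C\Bigl(\frac{3L\tau n}{\sigma^2m^2}+\frac{2W\sqrt n}{\sigma m^2}\Bigr).
\]
At most $V_t$ players pull spare arms in slot $t$, so these arms expose at most $\epsilon W$ players in expectation. They also expose at most $C\epsilon s\tau$. If $M<K$, this is because $s\ge M/2$ and so $W\le M\tau\le2s\tau$. Otherwise it follows from the last bound in \eqref{eq:mom}, since they are audited only when $v\le1$. Dividing by $n$ gives the third term of $\Gamma$.
\end{proof}

\subsection{Fluctuations of the Loads}

Fix a slot $t\le\tau$ and the $\ell=\lfloor L/2\rfloor$ pairs of optimal arms from Appendix~\ref{app:sdi}. Call a player \emph{fresh} if it is hidden and was not exposed before slot $t$. Call a pair \emph{tight} if each of its arms $k$ has $|a_{k,t}-b_k|\le\sqrt n/100$ and holds at least $n/8$ fresh players. Let $Z$ be the number of tight pairs.

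\begin{lemma}\label{lem:fluct}
$\log\E_Qe^Z\le\ell/10$.
\end{lemma}
\begin{proof}
Generate $Q$ from the seeds, the marks, the shared randomness, the variables $X_{k,t'}$ and independent uniform variables that decide the audits. Condition on all of these except the hidden seeds. Only finitely many transcripts $\mathcal Y$ of the outputs and flags before slot $t$ are then possible.

Replaying a seed against $\mathcal Y$ determines its arms in slots $1,\dots,t$. Let $\Omega_{\mathcal Y}$ be the set of seeds whose replay avoids all audited arms before slot $t$. By induction on the slots, $\mathcal Y$ is the actual transcript if and only if the flags and outputs computed from the replayed loads agree with $\mathcal Y$. By (Q), hidden players with seeds in $\Omega_{\mathcal Y}$ do not enter this test.

Hence, given $\mathcal Y$, the set of exposed players and their seeds, the only constraint on each fresh seed is that it lies in $\Omega_{\mathcal Y}$. The fresh seeds are therefore i.i.d., and so are the fresh players' arms in slot $t$. The arms of all other players are fixed.

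Condition further on the number of fresh players in each pair. The splits within the pairs are now independent binomials. A tight pair allows at most $\sqrt n/50+1\le0.03\sqrt n$ values of its split. By \eqref{eq:bin}, each has probability at most $(\pi n/8)^{-1/2}$. So each pair is tight with probability at most $1/20$, independently, and $\E_Qe^Z\le(1+(e-1)/20)^\ell\le e^{\ell/10}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:master}]
The Donsker--Varadhan inequality states that $\E_PZ\le\KL(P\|Q)+\log\E_Qe^Z$. Under $P$, a pair that is not tight is of one of three kinds.
\begin{enumerate}
\item One of its arms has $|a_{k,t}-b_k|>\sqrt n/100$. There are at most $200V_t/\sqrt n$ such pairs.
\item Both loads are at least $m/2$, but one arm holds fewer than $n/4$ hidden players. By (P) and Chernoff's bound, this has probability at most $2e^{-n/16}\le1/10$.
\item One of its arms holds more than $n/8$ exposed players. There are at most $8N_{\rm ex}/n$ such pairs.
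\end{enumerate}
Together with Lemma~\ref{lem:fluct}, this gives
\[
\ell\le\KL(P\|Q)+\frac{\ell}{10}+\frac{200\,\E_PV_t}{\sqrt n}+\frac{\ell}{10}+\frac{8\,\E_PN_{\rm ex}}{n}.
\]
Average over $t\le\tau$, apply Lemma~\ref{lem:cost}, and use $\ell\ge L/3$.
\end{proof}

\subsection{Choice of Parameters}

Let $\psi$ be the minimum in \eqref{eq:psi}, so that $\Psi=L(\sqrt m+\psi)$. With $c$ from Lemma~\ref{lem:master}, put $\gamma=c/200$ and $C_0=(4\cdot10^4/c)^{3/2}$. If $\psi\le C_0\sqrt m$, the theorem follows from the first-slot bound in Appendix~\ref{app:sdi}. So assume $\psi>C_0\sqrt m$. Since $\psi\le m^2$, this gives $m\ge4\cdot10^4/c$.

Let $\tau$ be the largest integer with $w(\tau)\le\gamma\psi$. As $w(1)\le\sqrt m\le\gamma\psi<w(T)$, we have $1\le\tau\le T$. Also $w(\tau)\ge w(\tau+1)/2>\gamma\psi/2$. Take
\[
n=\min\Bigl\{\frac m2,\ \frac{c\sigma^2m^2}{4\tau}\Bigr\},\qquad\text{so that}\qquad\frac{\sqrt c}{2}\,w(\tau)\le\tau\sqrt n\le w(\tau).
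\]
If $w(\tau)=\tau\sqrt m$, then $\sigma^2m^2/\tau\ge m$. Otherwise $\sigma m\sqrt\tau\le\gamma\sigma^2m^2$, and $\sigma^2m^2/\tau\ge\gamma^{-2}$. In both cases $n\ge10^4$, so \eqref{eq:master} applies.

By the choice of $n$, the first term of $\Gamma$ is at most $cL/4$ and the second is at most $W/(\tau\sqrt n)$. The third vanishes if $s=0$. If $s\ge1$, then $w(\tau)\le\gamma(m+w(M/s))$, which leaves two cases.
\begin{itemize}
\item If $w(\tau)\le2\gamma m$, then $\tau\sqrt n\le m$. The third term is at most $W/m\le W/(\tau\sqrt n)$.
\item Otherwise $w(\tau)\le2\gamma w(M/s)\le w(2\gamma M/s)$ by concavity. Then $s\tau\le2\gamma M\le4\gamma Lm$, and the third term is at most $4\gamma L\le cL/4$.
\end{itemize}
Hence $cL/2\le3W/(\tau\sqrt n)$, and so
\[
W\ge\frac c6\,L\tau\sqrt n\ge\frac{c^{3/2}\gamma}{24}\,L\psi\ge\frac{c^{3/2}\gamma}{48}\,\Psi .
\]
By \eqref{eq:vac}, the regret is at least $\Delta W$. \qed

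\end{document}
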